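\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\Cset{\mathcal{C}}
\def\Ekin{\E_{\mathrm{kin}}}
\def\Emet{\E_{\mathrm{met}}}

\title{Short proofs of the structure theorems for optimal transportation networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
We give short, self-contained proofs of two theorems of Haskovec and Vyb\'\i ral on the Hu--Cai
network energy, posed on a finite connected graph with balanced sources and sinks.
For metabolic exponent $0<\gamma<1$, every spanning tree supports a local minimizer.
We obtain strict minimality in an explicit neighbourhood, also when some edges of the tree carry no flux.
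For $\gamma=1$, the extremal points of the set of minimizers are exactly its loop-free elements.
The first proof applies Dirichlet's principle to the pressure of a pruned network.
The second moves conductivity around a loop while the pressure stays fixed.
Neither differentiates the solution of the Kirchhoff law, and both carry over to power-law fluids.

\section{Introduction}

This paper concerns the model of biological transportation networks proposed by Hu and Cai \cite{HC}.
Each edge of a finite connected graph receives a nonnegative conductivity, and the Kirchhoff law
distributes a prescribed supply among the edges. The cost of the network is the sum of a kinetic term
and a metabolic term, the latter being a power law in the conductivities with exponent $\gamma>0$.

Concave costs have long been known to favour trees; see \cite{Banavar, BM, Durand} for related models.
For the Hu--Cai energy with $0<\gamma<1$, Burger, Haskovec, Markowich and Ranetbauer \cite{BHMR} proved
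that global minimizers have no loops. Haskovec and Vyb\'\i ral \cite{HV} added two structure theorems.
For $0<\gamma<1$, every spanning tree supports a local minimizer. For $\gamma=1$, a global minimizer
is an extremal point of the set of all global minimizers if and only if it is loop-free.
Alkhaled, Haskovec and Nik \cite{AHN} recently extended both theorems to power-law fluids, with strict
minimality in the first. These statements are therefore known, and our aim is to simplify their proofs.

We begin with $0<\gamma<1$. The argument in \cite{HV} inspects the partial derivatives of the energy at
the tree network, using a formula from \cite{HKM}. Passing from coordinate directions to a whole
neighbourhood takes a further estimate. The perturbation lemma in the appendix of \cite{HV} controls the
pressure only near connected networks, and the tree network is disconnected as soon as one of its edges
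carries no flux. The kinetic energy need not even be differentiable there (Example \ref{ex:triangle}).
We argue differently. Given a competitor near the tree network, we delete all its edges outside the tree.
The pressure of this pruned network is explicit. Used as a test function in Dirichlet's principle, it
shows that deleting an edge of conductivity $c$ costs at most a constant times $c$, while it saves a
constant times $c^\gamma$. So pruning lowers the energy, and on the tree itself the problem splits into
functions of one variable.

We then turn to $\gamma=1$. In \cite{HV} the optimality conditions are used to build a perturbation along
a loop, and a computation with the signs of the pressure drops shows that it preserves the energy.
We observe that, for fixed pressure, the Kirchhoff law is linear in the conductivities and the kinetic
energy is constant. A dimension count then supplies the perturbation, for any network of finite energy.

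The ingredients have precedents. Dirichlet's principle is classical \cite{LP}, and it appears for this model
in \cite[Lemma 5.1]{AH} and \cite[Lemma 7]{AHN}. The pressure on a tree is constructed in \cite{BHMR}.
The closest relative of our pruning estimate is the exact formula of Kaiser, Ronellenfitsch and Witthaut
\cite{KRW} for the dissipation of a tree with one added edge; our inequality treats all added edges at once.
Shifting material around a loop is the method of Durand \cite{Durand}, and the dimension count is the usual
argument for basic solutions of linear programs \cite{BT}. The implication from loop-free to extremal is
proved essentially as in \cite{HV}.

The analysis in \cite{AHN} is prepared by a solvability theory for the Kirchhoff law, a dual formula,
a minimum principle for fluxes, a reduced flux functional, and a transfer of local minimizers to that
functional (Lemmas 5, 7 and 10--12 there). Of these we need only one inequality from the dual formula,
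which comes from expanding a square. We have seen the statements of \cite{AHN} and these lemmas, but not
the proofs in its Section 5. Our comparison is limited accordingly, and some steps may overlap with that section.

Section \ref{sec:model} sets up the model and records two elementary lemmas.
Section \ref{sec:structure} proves the two theorems and deduces, for $0<\gamma\le1$, that the global
minimum is attained on a tree. Section \ref{sec:power} lists the changes needed for power-law fluids.
No result from the literature is used in the proofs.

\section{The model}\label{sec:model}

Let $G=(V,E)$ be a finite connected simple graph with at least two vertices. Its edges have lengths $L_e>0$,
and $\ell:=\min_{e\in E}L_e$. We fix parameters $\nu,\gamma>0$ and a vector of sources and sinks $S$ in the
space $\R^V_0$ of vectors with zero sum. Orient the edges arbitrarily. For $e=(i,j)$ and $p\in\R^V$ put
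\[
   b_e:=\delta_i-\delta_j\in\R^V_0, \qquad \nabla_e p:=\frac{b_e\cdot p}{L_e}=\frac{p_i-p_j}{L_e},
\]
where $\delta_i$ are the coordinate vectors. A \emph{flow} is a vector $q\in\R^E$ with $\sum_e q_eb_e=S$.

Conductivities are the elements of $\Cset:=[0,\infty)^E$. The support of $C\in\Cset$ is the set of edges
with $C_e>0$, and $C$ is \emph{loop-free} if its support contains no loop, that is, no cycle of the
undirected graph. We call $P\in\R^V$ a \emph{pressure} for $C$ if the flux $Q_e:=C_e\nabla_eP$ is a flow.
This is the Kirchhoff law
\begin{equation}\label{eq:K}
   \sum_{e\in E} C_e(\nabla_eP)\,b_e=S.
\end{equation}
The energy is $\E:=\Ekin+\Emet$, where
\[
   \Ekin[C]:=\sum_{e\in E}L_eC_e(\nabla_eP)^2=\sum_{e:\,C_e>0}L_e\frac{Q_e^2}{C_e},
   \qquad
   \Emet[C]:=\frac{\nu}{\gamma}\sum_{e\in E}L_eC_e^\gamma ,
\]
and $\Ekin[C]:=+\infty$ if $C$ has no pressure. Local minimizers are taken relative to $\Cset$ and are
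understood to have finite energy.

\subsection{A lower bound on the kinetic energy}

The scalar product of \eqref{eq:K} with any $p\in\R^V$ is
\begin{equation}\label{eq:weak}
   S\cdot p=\sum_{e\in E}L_eC_e(\nabla_eP)(\nabla_ep).
\end{equation}
Taking $p=P$ gives
\begin{equation}\label{eq:SP}
   \Ekin[C]=S\cdot P .
\end{equation}
The right-hand side of \eqref{eq:weak} is symmetric in $P$ and $p$, so this value is the same for all pressures of $C$.

\begin{lemma}[Dirichlet's principle]\label{lem:dirichlet}
For all $C\in\Cset$ and $p\in\R^V$,
\[
   \Ekin[C]\ \ge\ 2\,S\cdot p-\sum_{e\in E}L_eC_e(\nabla_ep)^2 .
\]
\end{lemma}

\begin{proof}
If $C$ has no pressure, the left-hand side is infinite. Otherwise expand
$\sum_eL_eC_e(\nabla_eP-\nabla_ep)^2\ge0$ and use \eqref{eq:weak}.
\end{proof}

\subsection{Conductivities supported in a tree}

Let $T\subseteq E$ be a spanning tree. The $|V|-1$ vectors $b_e$, $e\in T$, form a basis of $\R^V_0$, because
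every $\delta_i-\delta_j$ is a signed sum of them along a path. Hence exactly one flow $q$ vanishes outside $T$,
and the values $\nabla_ep$, $e\in T$, can be prescribed freely. We set
\begin{equation}\label{eq:CT}
   F:=\{e\in T:\ q_e\ne0\},\qquad C^T_e:=\left(q_e^2/\nu\right)^{1/(1+\gamma)}\quad\text{for }e\in E .
\end{equation}
The support of $C^T$ is $F$, which may be smaller than $T$.

\begin{lemma}\label{lem:tree}
Let $\gamma>0$, and let $\Cset_T$ be the set of conductivities that vanish outside $T$.
\begin{enumerate}
\item[(a)] If $C\in\Cset_T$ is positive on $F$, then it has a pressure $p$ with
$|\nabla_ep|\le\ell^{-1}\sum_{f\in F}L_f|q_f|/C_f$ for all $e\in E$.
\item[(b)] $C^T$ is the unique global minimizer, and the only local minimizer, of $\E$ restricted to $\Cset_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Prescribe $\nabla_ep=q_e/C_e$ on $F$ and $\nabla_ep=0$ on $T\setminus F$. Then $C_e\nabla_ep=q_e$ for every
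$e\in E$, so $p$ is a pressure. The bound follows by adding the pressure drops along the path in $T$ between the ends of $e$.

(b) If $C\in\Cset_T$ has finite energy, its flux is a flow vanishing outside $T$, so it equals $q$.
Together with (a), this shows that $\E$ is finite exactly at those $C\in\Cset_T$ that are positive on $F$, and there
\[
   \E[C]=\sum_{e\in F}L_e\left(\frac{q_e^2}{C_e}+\frac\nu\gamma C_e^\gamma\right)
   +\sum_{e\in T\setminus F}L_e\frac\nu\gamma C_e^\gamma .
\]
The term of the edge $e$ has derivative $L_e(\nu C_e^{1+\gamma}-q_e^2)/C_e^2$ for $C_e>0$. It therefore decreases
strictly for $C_e<C^T_e$ and increases strictly for $C_e>C^T_e$.
\end{proof}

\section{Minimizers of the energy for $\gamma\le1$}\label{sec:structure}

\subsection{Local minimality of trees for $\gamma<1$}

The following statement contains \cite[Theorem 1]{HV}.

\begin{theorem}\label{thm:tree}
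Let $0<\gamma<1$ and let $T$ be any spanning tree of $G$. Then $C^T$ is a strict local minimizer of $\E$ on $\Cset$.
More precisely, with $K:=2\ell^{-1}\sum_{f\in F}L_f|q_f|/C^T_f$, we have $\E[C]>\E[C^T]$ for every $C\neq C^T$ in the neighbourhood
\[
   U:=\left\{C\in\Cset:\ C_e>\tfrac12C^T_e\ \text{ for }e\in F,\quad
   K^2C_e^{1-\gamma}<\tfrac\nu\gamma\ \text{ for }e\notin T\right\}.
\]
\end{theorem}

\begin{proof}
Let $C\in U$, and let $C'$ equal $C$ on $T$ and zero elsewhere. By Lemma \ref{lem:tree}(a), $C'$ has a pressure $p$
with $|\nabla_ep|\le K$ on all edges. Both $S\cdot p$ and $\sum_{e\in T}L_eC_e(\nabla_ep)^2$ equal $\Ekin[C']$,
so Lemma \ref{lem:dirichlet} gives
\[
   \Ekin[C]\ \ge\ \Ekin[C']-K^2\sum_{e\notin T}L_eC_e .
\]
Adding the metabolic energy, we obtain
\[
   \E[C]\ \ge\ \E[C']+\sum_{e\notin T}L_eC_e^\gamma\left(\frac\nu\gamma-K^2C_e^{1-\gamma}\right).
\]
The last sum is positive unless $C=C'$. By Lemma \ref{lem:tree}(b), $\E[C']>\E[C^T]$ unless $C'=C^T$.
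\end{proof}

The proof makes no distinction between $F=T$ and $F\ne T$. The next example shows why the second case is
awkward for arguments based on derivatives.

\begin{example}\label{ex:triangle}
Take a triangle with vertices $0,1,2$, unit lengths, $S=(1,-1,0)$ and $T=\{(0,1),(0,2)\}$, so that $F=\{(0,1)\}$.
For $a=C_{01}>0$, $x=C_{02}$ and $y=C_{12}$, the series and parallel laws give
\[
   \Ekin[C]=\left(a+\frac{xy}{x+y}\right)^{-1},
\]
where the fraction is read as zero at $x=y=0$. At that point the partial derivatives in $x$ and $y$ vanish,
but the derivative along $x=y=t$ is $-1/(2a^2)$. Thus $\Ekin$ is not differentiable at $C^T$.
The pruned pressure nevertheless yields the bound $\Ekin[C]\ge1/a-y/a^2$, which is all that the proof requires.
\end{example}

\subsection{Extremal minimizers for $\gamma=1$}

Along a loop, conductivity can be redistributed without changing the pressure.

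\begin{lemma}\label{lem:loop}
Let $C\in\Cset$ have finite energy, and let $\Gamma$ be a loop in its support. Then there is a nonzero $D\in\R^E$,
vanishing outside $\Gamma$, such that $\Ekin[C+tD]=\Ekin[C]$ for all real $t$ with $C+tD\in\Cset$.
\end{lemma}

\begin{proof}
Let $P$ be a pressure for $C$. The $|\Gamma|$ vectors $(\nabla_eP)\,b_e$, $e\in\Gamma$, lie in the space of
zero-sum vectors on the vertices of $\Gamma$, which has dimension $|\Gamma|-1$. Choose a nontrivial relation
$\sum_{e\in\Gamma}D_e(\nabla_eP)\,b_e=0$. By \eqref{eq:K}, $P$ is also a pressure for $C+tD$.
By \eqref{eq:SP}, both kinetic energies equal $S\cdot P$.
\end{proof}

Let $M$ be the set of global minimizers of $\E$ on $\Cset$. Its elements have finite energy, since $C^T$ does.
A point of $M$ is \emph{extremal} if it is not a proper convex combination of two distinct points of $M$.
We can now prove \cite[Theorem 2]{HV}.

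\begin{theorem}\label{thm:extremal}
Let $\gamma=1$. An element of $M$ is an extremal point of $M$ if and only if it is loop-free.
\end{theorem}

\begin{proof}
Suppose that $C\in M$ contains a loop, and take $D$ from Lemma \ref{lem:loop}. For small $t$ of either sign,
$C+tD\in\Cset$ and
\[
   \E[C+tD]=\E[C]+t\,\nu\sum_{e\in E}L_eD_e .
\]
Since $C$ is a minimizer, the sum vanishes. So $C\pm tD\in M$ for small $t>0$, and $C$ is not extremal.

Conversely, let $C\in M$ be loop-free, and choose a spanning tree $T$ containing its support.
If $C$ is a proper convex combination of $C^1,C^2\in M$, then $C^1,C^2\in\Cset_T$ by nonnegativity.
Both minimize $\E$ on $\Cset_T$, so both equal $C^T$ by Lemma \ref{lem:tree}(b).
\end{proof}

\subsection{Existence and classification of minimizers}

The same lemmas give the results that accompany the two theorems in \cite{BHMR, HV}.

\begin{corollary}\label{cor:all}
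\begin{enumerate}
\item[(i)] If $0<\gamma\le1$, then $\E$ attains its minimum on $\Cset$ at $C^T$ for some spanning tree $T$.
In particular, $M$ contains a loop-free element.
\item[(ii)] If $0<\gamma<1$, then the local minimizers of $\E$ are exactly the conductivities $C^T$, where $T$
runs over the spanning trees of $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $C$ have finite energy and contain a loop $\Gamma$. Take $D$ from Lemma \ref{lem:loop}, with its sign chosen so that
$\sigma:=\sum_{e\in\Gamma}L_eC_e^{\gamma-1}D_e\le0$. Then $D$ has a negative entry, so there is a largest $t>0$ with
$C+tD\in\Cset$. For this $t$ the support of $C+tD$ is strictly smaller than that of $C$, and concavity of $\Emet$ gives
\[
   \E[C+tD]\le\E[C]+t\nu\sigma\le\E[C].
\]
After finitely many such steps we reach an element of some $\Cset_T$. Hence $\E[C]\ge\E[C^T]$ by
Lemma \ref{lem:tree}(b). It remains to pick the best of the finitely many spanning trees.

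(ii) Each $C^T$ is a local minimizer by Theorem \ref{thm:tree}. If $C$ has finite energy and contains a loop, then
Lemma \ref{lem:loop} makes $t\mapsto\E[C+tD]$ strictly concave near $t=0$, so $C$ is not a local minimizer.
Every local minimizer therefore lies in some $\Cset_T$, and equals $C^T$ by Lemma \ref{lem:tree}(b).
\end{proof}

\section{Power-law fluids}\label{sec:power}

In the model of \cite{AHN}, one fixes $\eta>0$ and puts $\phi(s):=\operatorname{sign}(s)|s|^\eta$. The flux and the
kinetic energy become
\[
   Q_e:=C_e\,\phi(\nabla_eP),\qquad \Ekin[C]:=\sum_{e\in E}L_eC_e|\nabla_eP|^{\eta+1}.
\]
As before, $P$ is a pressure for $C$ if $Q$ is a flow, $\Ekin[C]=+\infty$ if there is no pressure, and $\Emet$ is
unchanged. The case $\eta=1$ is the model of Section \ref{sec:model}. The next statement recovers the assertions
about trees and loops in \cite[Theorems 2 and 3]{AHN}; we do not address the other parts of those theorems.

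\begin{proposition}
For every $\eta>0$, Theorems \ref{thm:tree} and \ref{thm:extremal} and Corollary \ref{cor:all} hold for this energy,
each in its stated range of $\gamma$, if we set
\[
   C^T_e:=\left(\frac{|q_e|^{1+1/\eta}}{\eta\nu}\right)^{\eta/(1+\eta\gamma)},\qquad
   K:=\frac1\ell\sum_{f\in F}L_f\left(\frac{2|q_f|}{C^T_f}\right)^{1/\eta},
\]
and replace $K^2$ by $K^{\eta+1}/\eta$ in the definition of $U$.
\end{proposition}

\begin{proof}
We go through the three lemmas. Identity \eqref{eq:weak} becomes $S\cdot p=\sum_eL_eC_e\,\phi(\nabla_eP)\nabla_ep$,
so \eqref{eq:SP} persists. Young's inequality $(\eta+1)\phi(x)y\le\eta|x|^{\eta+1}+|y|^{\eta+1}$ turns this identity into
\begin{equation}\label{eq:young}
   \eta\,\Ekin[C]\ \ge\ (\eta+1)\,S\cdot p-\sum_{e\in E}L_eC_e|\nabla_ep|^{\eta+1},
\end{equation}
which replaces Lemma \ref{lem:dirichlet}. If $p$ is a second pressure for $C$, then \eqref{eq:young} reads
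$S\cdot P\ge S\cdot p$. By symmetry equality holds, so $\Ekin$ is well defined.

In Lemma \ref{lem:tree}(a), prescribe $\nabla_ep=\phi^{-1}(q_e/C_e)$ on $F$. The bound then has $(|q_f|/C_f)^{1/\eta}$
in place of $|q_f|/C_f$. In part (b), the term of an edge $e\in F$ is
$L_e\bigl(|q_e|^{1+1/\eta}C_e^{-1/\eta}+\frac\nu\gamma C_e^\gamma\bigr)$. Its derivative has the sign of
$\eta\nu C_e^{\gamma+1/\eta}-|q_e|^{1+1/\eta}$, which is the sign of $C_e-C^T_e$.
In Lemma \ref{lem:loop}, use the vectors $\phi(\nabla_eP)\,b_e$.

In the proof of Theorem \ref{thm:tree}, inequality \eqref{eq:young} gives
\[
   \Ekin[C]\ge\Ekin[C']-\frac{K^{\eta+1}}{\eta}\sum_{e\notin T}L_eC_e .
\]
The remaining arguments use only the lemmas and the form of $\Emet$, and apply unchanged.
\end{proof}

\end{document}
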